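# Deterministic Obviously Strategyproof Budget Feasible Mechanisms with Divisible Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study procurement auctions in which an auctioneer with a hard budget hires divisible agents, each with a private linear cost that is at most the budget. The agents belong to $t$ types, and the auctioneer has a continuous, non-decreasing, concave valuation function for each type. For indivisible agents and submodular valuations, deterministic clock auctions are known to achieve a constant approximation guarantee. We show that this fails for divisible agents: the best guarantee of a deterministic, obviously strategyproof, individually rational and budget feasible mechanism is $\Theta(\log t/\log\log t)$. The lower bound covers all extensive forms. It already holds with one agent per type, where deterministic truthful mechanisms are known to achieve a constant. The upper bound is attained by a descending clock auction with clinching. If each valuation function has at most $K$ linear pieces, the best guarantee is $\Theta(\min\{K,\log t/\log\log t\})$. For power functions with a fixed exponent $a\in(0,1)$, it is $(\log t)^{a+o(1)}$.

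## 1 Introduction

In a budget feasible procurement auction, introduced by Singer [19], an auctioneer buys services from agents whose costs are private. The auctioneer wants a valuable allocation, the payments may not exceed a budget $B$, and no agent should gain by misreporting. When the services consist of time, agents can be hired fractionally. Klumper and Schäfer [14] studied this *divisible case* under the assumption that each single agent is affordable. In their most general model, the agents have $t$ types and the auctioneer has a concave valuation function for each type. For example, an agency may buy hours from translators and have diminishing returns in each language. They gave a deterministic truthful mechanism with an approximation guarantee of $O(t)$. Amanatidis et al. [1] later obtained $4+2\sqrt3$ when each type has one agent.

These are sealed-bid mechanisms. Their payments are integrals of the allocation rule, and an agent can hardly check that honest bidding is optimal. *Obviously strategyproof* (OSP) mechanisms [15], such as clock auctions [17], avoid this problem: at every decision, the worst consequence of being honest is at least as good as the best consequence of deviating. They are also weakly group strategyproof.

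For indivisible agents with diminishing returns, this stronger property costs at most a constant factor. Balkanski et al. [5] gave a deterministic clock auction with guarantee $4.75$ for monotone submodular valuations, and Han and Lu [12] reached $3.796$. Moreover, for linear valuations, divisibility allows better truthful mechanisms than are possible without it [14, 1]. This suggests that the following question should have a positive answer: *Can a deterministic OSP mechanism achieve a constant guarantee for divisible agents with concave valuation functions?*

**Our Contributions.** We show that the answer is no, and we determine the best guarantee up to a constant factor. All our results concern deterministic, individually rational and budget feasible mechanisms, with costs at most $B$.

In Section 3, we give a clock auction with guarantee $O(\log t/\log\log t)$, for any number of agents, and a matching lower bound for every OSP mechanism. The lower bound makes no computational assumption. It uses one agent per type, identical valuation functions and costs that are small compared to the budget. Together with [1], it gives an unbounded gap between truthful and OSP mechanisms. We are not aware of an earlier gap of this kind for budget feasible mechanisms under diminishing returns.

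The reason for the gap is specific to partial hiring. A clock auction can set a group of indivisible agents aside as a fallback and release them later for free. It need not learn how cheap they are, since it cannot buy more than all of their service. A partially hired agent, in contrast, may be far cheaper than its current price, and then far more should be bought from it. The mechanism must therefore keep questioning the agents it relies on. We prove that, on average over the costs, an OSP mechanism cannot do so without committing money irrevocably. These commitments add up over many scales of cost.

In Section 4, we show that for valuation functions with at most $K$ linear pieces the best guarantee is $\Theta(\min\{K,\log t/\log\log t\})$. This connects the capped linear functions of [14], for which $K=2$, to general concave functions. In Section 5, we show that the gap also occurs for every fixed power function $u^a$ with $0<a<1$.

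*Table 1. Guarantees of deterministic mechanisms.*

| Setting | Incentives | Origin | Upper bound | Lower bound |
|---|---|---|---|---|
| Indivisible, monotone submodular | OSP | [12], [7] | $3.796$ | $1+\sqrt2$ |
| Divisible, concave, one agent per type | truthful | [1], [2] | $4+2\sqrt3$ | $e/(e-1)$ |
| Divisible, concave | OSP | Section 3 | $O(\frac{\log t}{\log\log t})$ | matching |
| Divisible, concave with $K$ pieces | OSP | Section 4 | $O(\min\{K,\frac{\log t}{\log\log t}\})$ | matching |
| Divisible, power $a$ | OSP | Section 5 | $O((\log t)^a)$ | $\Omega((\frac{\log t}{\log\log t})^a)$ |

**Related Work.** Additive valuations with indivisible agents are treated in [19, 7, 11]. Anari et al. [2] found the optimal guarantee $e/(e-1)$ for additive valuations and small bidders. Chan and Chen [6] and Amanatidis et al. [1] consider agents who offer several units. De Keijzer et al. [13] study budget feasibility under an incentive requirement that is weaker than truthfulness.

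Our mechanism combines two known ideas. Irrevocable purchases along a price clock are the *clinching* of Ausubel [4], developed for several levels of service by Gkatzelis et al. [10]. Doubling a target while the last successful group is set aside is the method of Balkanski et al. [5]. We add a schedule of purchases under which each agent's past contribution pays for the risk of losing it in the next round.

Outside budget feasible procurement, lower bounds for clock auctions and OSP mechanisms are known for welfare maximization [8, 18, 20] and scheduling [9]. Like these works, we follow a carefully chosen path through the mechanism. The proof of Lemma 5 compares a cost with the costs already separated from it on either side, as do the cycle monotonicity arguments of Ferraioli and Ventre [9].

## 2 Preliminaries

There is a set of agents $A=[n]$ and a budget $B>0$. Agent $i$ has a public type $t_i\in[t]$, a public value $v_i\ge0$ and a private cost $c_i\in[0,B]$. An outcome consists of an allocation $\mathbf x\in[0,1]^n$ and payments $\mathbf p$, and gives agent $i$ utility $p_i-c_ix_i$. The auctioneer's value is
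$$v(\mathbf x)=\sum_{j\in[t]} l_j\Big(\sum_{i:\,t_i=j}v_ix_i\Big),$$
where each $l_j:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is continuous, concave and non-decreasing, with $l_j(0)=0$. A type may have no agents. The function $v$ has *diminishing returns*:
$$v(\mathbf y+\mathbf h)-v(\mathbf y)\le v(\mathbf x+\mathbf h)-v(\mathbf x)\quad\text{for }\mathbf 0\le\mathbf x\le\mathbf y\le \mathbf y+\mathbf h\le\mathbf 1.\tag{1}$$
We write $\mathbf e_i$ for the $i$th unit vector, $c(\mathbf x)=\sum_ic_ix_i$ and $\mathtt{opt}(\mathbf c)=\max\{v(\mathbf x):\mathbf x\in[0,1]^n,\ c(\mathbf x)\le B\}$.

A deterministic mechanism is an extensive-form game without chance moves, together with a *truthful strategy* for each agent and each cost. It may depend arbitrarily on the public data. Let $\mathbf x(\mathbf c)$ and $\mathbf p(\mathbf c)$ be the outcome of truthful play. We require the following.

1. *Obvious strategyproofness* [15]: wherever another strategy first departs from an agent's truthful strategy, the agent's worst possible utility from continuing truthfully is at least its best possible utility from the other strategy.
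2. *Individual rationality:* $p_i(\mathbf c)\ge c_ix_i(\mathbf c)$ for all $i$ and $\mathbf c$.
3. *Budget feasibility:* $\sum_ip_i(\mathbf c)\le B$ for all $\mathbf c$.

We call a deterministic mechanism with these three properties *admissible*. It has *approximation guarantee* $\gamma$ if $\gamma\, v(\mathbf x(\mathbf c))\ge\mathtt{opt}(\mathbf c)$ for all $\mathbf c$.

For the lower bounds we use the standard tree form of an OSP mechanism [3, 16].

**Lemma 1.** *Fix a deterministic OSP mechanism and a finite set $G\subseteq[0,B]$. There is a finite rooted tree whose nodes $u$ carry product sets $D(u)=\prod_iD_i(u)$, with the following properties. The root carries $G^n$ and the leaves carry single profiles. The children of a node partition the set of one agent and keep the other sets unchanged. If $\mathbf c,\mathbf c'\in D(u)$, $b\in G\setminus D_i(u)$ and $\mathbf b=(b,\mathbf c'_{-i})$, then*
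$$p_i(\mathbf c)-c_ix_i(\mathbf c)\ge p_i(\mathbf b)-c_ix_i(\mathbf b),\tag{2}$$
$$p_i(\mathbf b)-b\,x_i(\mathbf b)\ge p_i(\mathbf c)-b\,x_i(\mathbf c).\tag{3}$$

*Proof.* The profiles in $G^n$ whose truthful plays pass through a given history form a product set. Take one node for each distinct non-empty set of this kind. If several profiles have the same complete play, split their set further, one agent at a time.

The paths of $\mathbf c$ and $\mathbf b$ part at the last ancestor of $u$ whose $i$th set contains $b$. If this is one of the added splits, the two outcomes coincide. Otherwise the truthful strategies for $c_i$ and $b$ first depart from each other there, and obvious strategyproofness gives both inequalities. ∎

An OSP mechanism is truthful. Fix the costs of all agents but $i$, and let $x(s)$ and $U(s)$ be the allocation and utility of $i$ when its cost is $s$. For an admissible mechanism,
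$$U(s)\ge U(s')+(s'-s)\,x(s')\quad\text{and}\quad U(s)\ge0\qquad\text{for all }s,s'.\tag{4}$$
In particular, $x(\cdot)$ is non-increasing.

## 3 Agent Types with Concave Valuation Functions

### The Mechanism

Each agent $i$ faces a price per unit $\pi_i$ that never increases. An agent who declines a price leaves, and earlier purchases from it stand. The truthful strategy is to accept exactly when $\pi_i\ge c_i$.

The mechanism has $T$ rounds, each with budget $B/(2T)$. In round $k$, every remaining agent is asked for a quantity of marginal value $\eta_k$, or for all it has left if that is worth less. An agent stays only if this quantity is actually bought. The levels $\eta_k$ grow by a factor $\rho$ per round. The integer $T\ge1$ and the number $\rho\ge1$ are parameters with $\rho^T\ge t$.

Let $\nu=\max_iv(\mathbf e_i)$. We assume $\nu>0$, since otherwise $v$ is identically zero.

> **Clinch$(T,\rho)$**
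>
> 1. Set $N=A$, $\mathbf x=\mathbf p=\mathbf 0$ and $\pi_i=B$ for all $i$. For one agent $i^*$ with $v(\mathbf e_{i^*})=\nu$, set $x_{i^*}=1/2$ and $p_{i^*}=B/2$.
> 2. For $k=1,\dots,T$, set $\eta_k=\nu\rho^{k-T}$, $\tau=\nu$ and $F=\emptyset$, and perform Steps 3–5.
> 3. *(A pass.)* Set $\mathbf y=\mathbf x$ and $H=\emptyset$. For the agents $i\in N\setminus F$ in turn, as long as $v(\mathbf y)-v(\mathbf x)<\tau$:
>    - (a) let $d_i$ be the largest $d\le1-x_i$ with $v(\mathbf y+d\mathbf e_i)-v(\mathbf y)\le\eta_k$;
>    - (b) let $\mu_i=v(\mathbf y+d_i\mathbf e_i)-v(\mathbf y)$, and offer the price $\pi_i:=\min\{\pi_i,\ \frac{B}{6T\tau}\cdot\frac{\mu_i}{d_i}\}$;
>    - (c) if $i$ accepts, add $i$ to $H$ and $d_i\mathbf e_i$ to $\mathbf y$; otherwise remove $i$ from $N$.
> 4. If $v(\mathbf y)-v(\mathbf x)\ge\tau$, set $F:=H$, double $\tau$ and return to Step 3.
> 5. For each $i\in F\cup H$, increase $x_i$ by $d_i$ and $p_i$ by $\pi_id_i$. Remove $i$ from $N$ if $x_i=1$.
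> 6. After round $T$, return $(\mathbf x,\mathbf p)$.

By continuity, $d_i>0$, and either $\mu_i=\eta_k$ or $d_i=1-x_i$. By (1), $\mu_i\le\nu\le\tau$.

The *gain* of a pass is the final value of $v(\mathbf y)-v(\mathbf x)$, which equals $\sum_{i\in H}\mu_i$. A pass is *successful* if its gain is at least its target $\tau$. The gain is always less than $2\tau$. Since $v(\mathbf 1)\le n\nu$, a round has at most $\log_2n+2$ passes. Step 5 buys the quantities of the last two passes, or of the only pass if there is just one. We call all earlier passes *discarded*. On entering Step 5 we have $N=F\cup H$.

**Lemma 2.** *Clinch is obviously strategyproof and individually rational.*

*Proof.* Suppose agent $i$ is offered the price $\pi$, and let $U_0$ be its utility from the purchases made so far. Declining gives exactly $U_0$. Every later purchase is made at a price that $i$ has accepted and that is at most $\pi$. If $c_i\le\pi$, truthful play therefore gives at least $U_0$. If $c_i>\pi$, every continuation after accepting gives at most $U_0$. Finally, a truthful agent never sells below its cost, including in Step 1. ∎

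**Lemma 3.** *Clinch is budget feasible.*

*Proof.* Buying the quantities of a pass with target $\tau$ costs at most $B/(6T\tau)$ times its gain. This is at most $B/(3T)$ for a successful pass and at most $B/(6T)$ for the last pass of a round. So the $T$ rounds cost at most $B/2$, and Step 1 costs $B/2$. ∎

The next lemma compares the outcome with allocations of any cost.

**Lemma 4.** *Let $W$ be the value obtained by Clinch$(T,\rho)$ under truthful play, where $\rho^T\ge t$. For every $\mathbf x^*\in[0,1]^n$,*
$$v(\mathbf x^*)\le\Big(3+4\rho+12T\,\frac{c(\mathbf x^*)}{B}\Big)W.$$

*Proof.* Let $\Delta_k$ be the increase of $v(\mathbf x)$ in round $k$, so that $\sum_k\Delta_k\le W$. Each pass bought in round $k$ has gain at most $\Delta_k$. Step 1 gives $\nu\le2W$. The last target of a round is either $\nu$ or twice the target of a successful pass that is bought. Hence every target satisfies $\tau\le2W$.

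*Discarded passes.* If round $k$ has a successful pass, let $\tau'\le\Delta_k$ be the target of the last one. The discarded passes of this round have total gain at most $2(\tau'/2+\tau'/4+\cdots)\le2\Delta_k$. Let $\mathbf z$ be the coordinatewise maximum of the final allocation and of all vectors $\mathbf y$ that occur. Starting from the final allocation, include the discarded passes one at a time. By (1), each raises the value by at most its gain. Thus
$$v(\mathbf z)\le3W.\tag{5}$$

*Agents who decline.* As $\eta_T=\nu$, we have $d_i=1-x_i$ throughout the last round. So every agent is eventually hired fully or declines an offer. Suppose $i$ declines in round $k$, and let $\mathbf y$, $d_i$ and $\mu_i$ refer to that offer. Its previous price was at least $c_i$, so $c_i>B\mu_i/(6T\tau d_i)$. With $\Lambda=12TW/B$, this gives
$$\mu_i/d_i\le\Lambda c_i.\tag{6}$$
The function $s\mapsto v(\mathbf y+s\mathbf e_i)-v(\mathbf y)$ is concave, non-decreasing and zero at $0$, and $\mathbf y\le\mathbf z$. Hence, for $0\le s\le1-z_i$,
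$$v(\mathbf z+s\mathbf e_i)-v(\mathbf z)\le\mu_i\max\{1,s/d_i\}\le\eta_k+\Lambda c_is.\tag{7}$$

Put $s_i=\max\{x_i^*-z_i,0\}$. This is positive only for agents who decline. We bound the sum of the terms $\eta_k$ separately for later rounds and for the first round.

An agent who declines in round $k\ge2$ sold a quantity with $\mu_i=\eta_{k-1}$ in round $k-1$. The numbers $\mu_i$ of the quantities bought in that round sum to at most $2\Delta_{k-1}$. So the terms $\eta_k=\rho\eta_{k-1}$ of all agents who decline after round 1 sum to at most $2\rho W$.

In round 1, one term $\eta_1$ per type suffices. Let $Q$ be the set of agents of type $j$ with $v_i>0$ who decline in round 1, and let $i_0\in Q$ minimize $c_i/v_i$. Put $Z=\sum_{i:t_i=j}v_iz_i$ and $\psi(w)=l_j(Z+w)-l_j(Z)$. Concavity gives $\psi(v_{i_0}d_{i_0})\le\mu_{i_0}\le\eta_1$. By (6), it follows that $\psi(w)\le\eta_1+\Lambda wc_{i_0}/v_{i_0}$ for all $w\ge0$. Taking $w=\sum_{i\in Q}v_is_i$ yields
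$$v\Big(\mathbf z+\sum_{i\in Q}s_i\mathbf e_i\Big)-v(\mathbf z)\le\eta_1+\Lambda\sum_{i\in Q}c_is_i.\tag{8}$$
Agents with $v_i=0$ contribute nothing, and $t\eta_1\le\rho\nu\le2\rho W$.

By (1), the gain from adding all of $\mathbf s$ to $\mathbf z$ is at most the sum of the gains in (7), over the later rounds, and in (8), over the types. Therefore
$$v(\mathbf x^*)\le v(\mathbf z+\mathbf s)\le3W+4\rho W+\Lambda\,c(\mathbf x^*).\qquad∎$$

Lemmas 2, 3 and 4 give the following theorem.

**Theorem 1.** *Let $T$ be the least positive integer with $T^T\ge t$. Then Clinch$(T,T)$ is admissible and has approximation guarantee $16T+3=O(\log t/\log\log t)$.*

The mechanism makes $O(Tn\log(2n))$ offers. Each needs a constant number of evaluations and inversions of one function $l_j$.

*Remark 1.* The types are used only in (8), and (7) can replace (8) if $\rho^T\ge n$. So Theorem 1 holds, with $n$ in place of $t$, for every continuous non-decreasing $v$ that satisfies $v(\mathbf 0)=0$ and (1).

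### Lower Bound

Let $B=1$. We consider a sequence of markets in which fewer and fewer agents have smaller and smaller costs. We first show that an admissible mechanism cannot spend much in all of these markets. This part does not involve the valuation. We then choose a valuation that forces such spending.

A *scale system* consists of integers $P\ge1$ and $r,Q\ge2$, positive integers $m_1,\dots,m_L$ and positive numbers $\kappa_1,\dots,\kappa_L$, where
$$L=2P+1,\qquad R=r^2,\qquad m_1=n,\qquad m_{k+1}=m_k/R,\qquad \kappa_1\le\tfrac12,\qquad\kappa_{k+1}=\kappa_k/Q.$$

**Definition 1.** A profile $\mathbf c$ is a *$k$-profile with core $S$* if

- $|S|=m_k$ and $c_i\in[\kappa_k,2\kappa_k]$ for all $i\in S$, and
- $A\setminus S$ can be partitioned into possibly empty sets $S_1,\dots,S_{k-1}$ with $|S_j|\le Rm_j$ and $c_i\ge\kappa_j$ for all $i\in S_j$.

A mechanism *spends $\beta$* if, for all $k<L$ and all $k$-profiles $\mathbf c$ with core $S$,
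$$\sum_{i\in S}\min\{\kappa_kx_i(\mathbf c),\ r/m_k\}\ge\beta.\tag{9}$$

The cap $r/m_k$ prevents a few agents from accounting for the whole sum.

For Lemmas 5, 6 and 7, fix an admissible mechanism that spends $\beta\in(0,1]$, and assume $r\ge24/\beta^2$. Choose $\delta>0$ such that $\kappa_L/\delta$ is an integer and $n\delta\le\beta/24$. Let $G$ be the set of multiples of $\delta$ in $[\kappa_L,2\kappa_1]$, and take the tree of Lemma 1. Until the end of Lemma 7, intervals are subsets of $G$.

A *$k$-state* consists of

- a node $u_0$,
- a set $N$ of $m_k$ agents with $[\kappa_L,2\kappa_k]\subseteq D_i(u_0)$, and
- fixed costs $c_i\in D_i(u_0)$ for the agents outside $N$, who can be partitioned into $S_1,\dots,S_{k-1}$ as in Definition 1.

Its *debt* is the least total payment to $A\setminus N$ over the profiles in $D(u_0)$ that agree with the fixed costs. The debt is at most $1$. We will pass from a $k$-state to a $(k+2)$-state with larger debt.

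Fix a $k$-state with $k\le L-2$. Write $\kappa=\kappa_k$, $h=r/m_k$ and $I=(\kappa,2\kappa]$, so that $|I|=\kappa/\delta$. Complete the fixed costs to a profile $\mathbf c$ by drawing the costs of the agents in $N$ independently and uniformly from $I$. Then $\mathbf c$ is a $k$-profile with core $N$.

Call $i\in N$ *open* at a node $u$ if $[\kappa_L,\kappa]\subseteq D_i(u)$, and *closed* otherwise. All agents of $N$ are open at $u_0$, none is open at the leaf of $\mathbf c$, and each step closes at most one. Let $u(\mathbf c)$ be the first node on the path from $u_0$ to this leaf at which exactly $m_{k+2}$ agents are open.

The *cell* of $i\in N$ is the maximal interval within $D_i(u(\mathbf c))$ that contains $c_i$. Let $\alpha_i$ be its least element. A closed agent has $\alpha_i>\kappa_L$. If $\alpha_i>\kappa_L$, define
$$g_i=\min\Big\{h,\ \min\{p_i(\mathbf c'):\mathbf c'\in D(u(\mathbf c)),\ c'_i=\alpha_i\}\Big\}.$$
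So agent $i$ is certain to be paid at least $g_i$ if its cost is $\alpha_i$, whatever happens below $u(\mathbf c)$. If $\alpha_i=\kappa_L$, put $g_i=h$.

The next lemma is the main step. It says that, on average, half of what the mechanism would spend on an agent is already committed.

**Lemma 5.** *For every $i\in N$, $\ \mathbb E[g_i]\ge\frac12\,\mathbb E[\min\{\kappa x_i(\mathbf c),h\}]-3\delta$.*

*Proof.* Fix $\mathbf c_{-i}$. Use $x(s)$ and $U(s)$ as in (4), let $f(s)=\min\{\kappa x(s),h\}$, and let $g(s)$ be the value of $g_i$ when $c_i=s$. It suffices to prove
$$\sum_{s\in I}g(s)\ge\frac12\sum_{s\in I}f(s)-3\kappa.\tag{10}$$

Suppose $s\in I$ lies in the cell of $c_i$. Then the path of $(s,\mathbf c_{-i})$ passes through $u(\mathbf c)$, so it stops at the same node and has the same cell. The cells that arise are therefore disjoint intervals covering $I$. For a cell $J=[\alpha,\omega]$, put $J'=J\cap I$. The function $g$ is constant on $J'$. We write $\bar x$ and $\bar f$ for the averages of $x$ and $f$ over $J'$. Note that $\min\{\kappa\bar x,h\}\ge\bar f$.

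If $\alpha=\kappa_L$, then $g=h\ge f$ on $J'$. Otherwise, let $u$ be the node belonging to $J$. Let $(x',p')$ be the outcome of $i$ at any profile of $D(u)$ in which $i$ has cost $\alpha$. Since $\alpha-\delta\in G\setminus D_i(u)$, inequality (2) gives
$$p'-\alpha x'\ge U(\alpha-\delta)-\delta\,x(\alpha-\delta).\tag{11}$$

*Cells with $\alpha>\kappa_L$ and $\omega<2\kappa$.* Define
$$\epsilon_J=x(\alpha-\delta)-x(\omega+\delta)\ge0,\qquad\sigma=\frac1{|J|}\Big(\sum_{s\in J}x(s)-\epsilon_J\Big).$$
Summing (4) over consecutive points gives $U(\alpha-\delta)\ge U(\omega+\delta)+\delta\sum_{s\in[\alpha,\omega+\delta]}x(s)$. With (11),
$$p'-\alpha x'\ge U(\omega+\delta)+\delta|J|\sigma.\tag{12}$$
Also $\omega+\delta\in G\setminus D_i(u)$, so (3) gives $U(\omega+\delta)\ge p'-(\omega+\delta)x'$. Since $\omega+\delta-\alpha=\delta|J|$, inserting this in (12) shows that $x'\ge\sigma$. Using (12) again, with $U\ge0$, we get $p'\ge(\omega+\delta)\sigma$. As $p'\ge0$ and $\omega>\kappa$, it follows that $p'\ge\kappa\sigma$.

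The set $J'$ is an upper part of $J$, and $x$ is non-increasing, so $\sigma\ge\bar x-\epsilon_J/|J'|$. Therefore
$$\sum_{s\in J'}g(s)\ge\sum_{s\in J'}f(s)-\kappa\epsilon_J.$$
Each difference $x(s-\delta)-x(s)$ is part of at most two of the numbers $\epsilon_J$, and these differences sum to at most $1$. Hence $\sum_J\epsilon_J\le2$.

*The cell $J$ containing $2\kappa$.* For this cell, the previous cases show that
$$\sum_{s\in I\setminus J'}g(s)\ge\sum_{s\in I\setminus J'}f(s)-2\kappa.$$
If $\alpha=\kappa_L$, then (10) follows because $g\ge f$ on $J'$. If $|J'|\le|I|/2$, it follows because $f$ is non-increasing and $g\ge0$. In the remaining case $\delta|J'|\ge\kappa/2$, and (11) and (4) give
$$p'\ge U(\alpha-\delta)-\delta\ge\delta\sum_{s\in J'}x(s)-\delta\ge\frac\kappa2\,\bar x-\delta.$$
Thus $g\ge\bar f/2-\delta$ on $J'$. Since $\delta|J'|\le\kappa$, we again obtain (10). ∎

To collect $g_i$, we will fix the cost of a closed agent at $\alpha_i$. This would interfere with the later scales if $\alpha_i$ were very small. Call an agent *deep* if it is closed at $u(\mathbf c)$ and $\alpha_i\le\kappa_{k+1}$.

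**Lemma 6.** *For every realization of $\mathbf c$, fewer than $2m_{k+1}/\beta$ agents are deep.*

*Proof.* Suppose otherwise, and let $u=u(\mathbf c)$. Obtain $\mathbf c^*\in D(u)$ from $\mathbf c$ by giving each deep agent the cost $\alpha_i$. The payments at $\mathbf c^*$ are non-negative and sum to at most $1$. So there is a set $S$ of $m_{k+1}$ deep agents with $\sum_{i\in S}p_i(\mathbf c^*)\le\beta/2$.

Obtain $\mathbf c'$ from $\mathbf c$ by giving the agents of $S$ the cost $2\kappa_{k+1}$. This cost lies in their cells, so $\mathbf c'\in D(u)$. Taking $S_k=N\setminus S$ shows that $\mathbf c'$ is a $(k+1)$-profile with core $S$.

Let $i\in S$, and define $U$ with respect to $\mathbf c'_{-i}$. Since $i$ is closed, $\alpha_i-\delta\in G\setminus D_i(u)$. By (2) and (4),
$$p_i(\mathbf c^*)\ge U(\alpha_i-\delta)-\delta\ge(2\kappa_{k+1}-\alpha_i)\,x_i(\mathbf c')-\delta\ge\kappa_{k+1}x_i(\mathbf c')-\delta.$$
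Hence $\sum_{i\in S}\kappa_{k+1}x_i(\mathbf c')\le\beta/2+n\delta<\beta$, which contradicts (9). ∎

**Lemma 7.** *If an admissible mechanism spends $\beta\in(0,1]$ in a scale system with $r\ge24/\beta^2$, then $P\le4/\beta$.*

*Proof.* Consider a $k$-state with $k\le L-2$. By Lemma 5 and (9), some realization $\mathbf c$ satisfies
$$\sum_{i\in N}g_i\ge\frac\beta2-3n\delta\ge\frac{3\beta}8.$$
By Lemma 6, the agents that are open at $u(\mathbf c)$ or deep contribute at most
$$h\Big(m_{k+2}+\frac{2m_{k+1}}\beta\Big)\le\frac r{m_k}\cdot\frac{3m_{k+1}}\beta=\frac3{r\beta}\le\frac\beta8.$$

Move to the node $u(\mathbf c)$, and let the $m_{k+2}$ open agents form the new set $N$. Their sets contain $[\kappa_L,2\kappa_{k+2}]$. Fix the cost of each deep agent at $c_i$, and that of every other closed agent at $\alpha_i$. There are at most $m_k=Rm_{k+1}$ closed agents, and their costs now exceed $\kappa_{k+1}$. They can therefore serve as $S_{k+1}$, with $S_k=\emptyset$, and we have a $(k+2)$-state.

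Every profile consistent with the new state is consistent with the old one. In addition, it pays at least $g_i$ to each closed agent that is not deep. So the debt has grown by at least $\beta/4$.

The root with $N=A$ is a $1$-state of debt $0$. After $P$ steps we reach an $L$-state of debt at least $P\beta/4$, and this is at most $1$. ∎

It remains to choose the valuation. Given an integer $\gamma\ge1$, take the scale system with
$$P=16\gamma+1,\qquad r=384\gamma^2,\qquad Q=R^2,\qquad m_k=R^{3L-k},\qquad\kappa_k=\tfrac12R^{-2k}.$$
Put $q_k=R^{3(k-L)}$ for $0\le k\le L$, so that $2\kappa_km_kq_k=1$ for $k\ge1$. Let $\ell$ be the piecewise linear function that agrees with $x^{2/3}$ at $0,q_0,q_1,\dots,q_L=1$, with its last piece continued beyond $1$. It is concave and increasing, has $L+1$ pieces, and is at most $x^{2/3}$ on $[0,1]$. Each agent has its own type, and $v(\mathbf x)=\sum_i\ell(x_i)$.

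**Lemma 8.** *On this instance, an admissible mechanism with approximation guarantee $\gamma$ spends $1/(4\gamma)$.*

*Proof.* Let $w_k=q_k^{2/3}$ and $V_k=m_kw_k$, so that $V_{k+1}=RV_k$. Take a $k$-profile with core $S$, where $k<L$, and let $\mathbf x$ be the mechanism's allocation. Buying $q_k$ from each agent of $S$ is affordable, so $v(\mathbf x)\ge V_k/\gamma$.

By individual rationality and budget feasibility, $\sum_{i\in S_j}x_i\le1/\kappa_j=2m_jq_j$. By concavity of $x^{2/3}$, the set $S_j$ contributes at most
$$(Rm_j)^{1/3}(2m_jq_j)^{2/3}\le2R^{1/3}V_j.$$
Summing over $j<k$, the agents outside $S$ contribute at most $4R^{-2/3}V_k$.

The slope of $\ell$ is at most $w_k/q_k$ to the right of $q_{k-1}$. It is at most $w_{k+1}/q_{k+1}=w_k/(Rq_k)$ to the right of $q_k$. Hence
$$\ell(x)\le\frac{w_k}{R^2}+\frac{w_k}{q_k}\min\{x,q_k\}+\frac{w_k}{Rq_k}\,x.$$
Sum this over $S$ and use $\sum_{i\in S}x_i\le2m_kq_k$. We get
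$$\frac{V_k}\gamma\le\Big(\frac4{R^{2/3}}+\frac3R\Big)V_k+\frac{w_k}{q_k}\sum_{i\in S}\min\{x_i,q_k\}.$$
The factor in parentheses is at most $7/r\le1/(2\gamma)$. So $\sum_{i\in S}\min\{x_i,q_k\}\ge m_kq_k/(2\gamma)$. Multiplying by $\kappa_k$ gives (9) with $\beta=1/(4\gamma)$, because $\kappa_kq_k=1/(2m_k)\le r/m_k$. ∎

For $\beta=1/(4\gamma)$ we have $r=24/\beta^2$ and $P>4/\beta$. Lemmas 7 and 8 thus exclude the guarantee $\gamma$. The number of agents is $n=R^{3L-1}$, so $\log n=O(\gamma\log(2\gamma))$. Together with Theorem 1, this proves our main result.

**Theorem 2.** *For every integer $\gamma\ge1$, there is an instance on which no admissible mechanism has approximation guarantee $\gamma$. It has $2^{O(\gamma\log(2\gamma))}$ agents, one per type, and a common concave valuation function with $32\gamma+4$ linear pieces. Consequently, the best guarantee of an admissible mechanism for $t$ types is $\Theta(\log t/\log\log t)$.*

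Amanatidis et al. [1, Theorem 4.1] give a deterministic, truthful, individually rational and budget feasible mechanism with guarantee $4+2\sqrt3$. It applies whenever all costs are at most $B$ and $v$ is a sum of normalized, non-decreasing concave functions of the individual $x_i$. Our instances have this form, so the loss is due to obvious strategyproofness.

*Remark 2.* The proof uses only costs in $[\kappa_L,2\kappa_1]$. These are at most $B/R^2$ and within a factor $n$ of each other. So the lower bound holds for small bidders, and for markets that are $n$-competitive in the sense of [14]. Also, the only benchmark allocations used are multiples of $q_0$. The bound therefore holds in the model of [1] with $1/q_0=Rn$ indivisible levels of service and fully affordable agents, where a truthful mechanism achieves $2+\sqrt3$ [1, Theorem 3.1].

## 4 Agent Types with Piecewise Linear Valuation Functions

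Suppose now that each $l_j$ has at most $K$ linear pieces.

**The Mechanism.** Let *Clinch-pl* be Clinch with $T=K$ and with Step 3(a) replaced by the following rule.

> Let $d_i$ be the largest $d\le1-x_i$ such that $s\mapsto v(\mathbf y+s\mathbf e_i)$ is affine on $[0,d]$.

**Lemma 9.** *Clinch-pl is admissible and has approximation guarantee $12K+3$.*

*Proof.* We still have $d_i>0$ and $\mu_i\le\nu$. So the proofs of Lemmas 2 and 3, and of (5) and (6), are unchanged.

Suppose agent $i$ remains in $N$ after a round. Then its quantity ended at a breakpoint of $l_{t_i}$. The amount bought from type $t_i$ was below this breakpoint before the round, and has reached it afterwards. There are at most $K-1$ breakpoints, so after $K$ rounds every agent has declined or is fully hired.

For an agent who declines, $\mu_i/d_i$ is now the initial slope of the concave function $s\mapsto v(\mathbf y+s\mathbf e_i)$. Hence (7) improves to $v(\mathbf z+s\mathbf e_i)-v(\mathbf z)\le\Lambda c_is$. Summing as in Lemma 4 gives $\mathtt{opt}(\mathbf c)\le3W+\Lambda B=(12K+3)W$. ∎

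**Lower Bound.** Take the largest $\gamma$ for which the instance of Theorem 2 has at most $K$ pieces and at most $t$ types. It is of order $\min\{K,\log t/\log\log t\}$. If there is no such $\gamma$, this minimum is bounded by a constant and the trivial lower bound $1$ suffices. Using the better of Clinch and Clinch-pl, we obtain the following theorem.

**Theorem 3.** *For $t\ge3$ types whose concave valuation functions have at most $K$ linear pieces, the best guarantee of an admissible mechanism is $\Theta(\min\{K,\log t/\log\log t\})$.*

## 5 Agent Types with Power Valuation Functions

The function $\ell$ of Theorem 2 depends on $\gamma$. We now show that a single fixed function, such as the square root, already excludes a constant guarantee. Fix $a\in(0,1)$, and let $l_j(u)=u^a$ for all $j$.

**The Mechanism.** For $t\ge2$, run Clinch$(T,2)$ with $T=\lceil\log_2t\rceil$. If $\mathbf x^*$ is optimal, Lemma 4 applied to $\mathbf x^*/T$ gives $T^{-a}\,\mathtt{opt}(\mathbf c)\le(3+8+12)W$. So the guarantee is $23\,T^a$.

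**Lower Bound.** Let $v(\mathbf x)=\sum_ix_i^a$. Given $\gamma\ge2$, put $\beta=\frac12(2\gamma)^{-1/a}$ and $s=\lceil3/a\rceil$. Take the scale system with
$$P=\lfloor4/\beta\rfloor+1,\qquad r=\big\lceil\max\{24/\beta^2,\ (12\gamma)^{1/(1-a)}\}\big\rceil,$$
$$Q=R^s,\qquad m_k=R^{(s+1)L-k},\qquad\kappa_k=\tfrac12Q^{-k}.$$
Let $q_k=1/(2\kappa_km_k)=R^{(s+1)(k-L)}\le1$ and $V_k=m_kq_k^a$. Then $V_{k+1}\ge R^2V_k$.

Suppose an admissible mechanism has guarantee $\gamma$. Consider a $k$-profile with core $S$, and let $b$ be the left-hand side of (9). As before, $\mathtt{opt}\ge V_k$. Any $m$ agents with total allocation $X$ contribute at most $m^{1-a}X^a$. We apply this three times.

- Each $S_j$ contributes at most $(Rm_j)^{1-a}(2m_jq_j)^a\le2RV_j$. Together, these sets contribute at most $4V_k/R$.
- At most $m_k/r$ agents of $S$ have $\kappa_kx_i>r/m_k$. Their total allocation is at most $2m_kq_k$, so they contribute at most $2r^{a-1}V_k$.
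- The other agents of $S$ have total allocation at most $b/\kappa_k=2bm_kq_k$. They contribute at most $(2b)^aV_k$.

Since $4/R+2r^{a-1}\le6r^{a-1}\le1/(2\gamma)$, we need $(2b)^a\ge1/(2\gamma)$, that is, $b\ge\beta$. So the mechanism spends $\beta$, which contradicts Lemma 7. For fixed $a$, the instance has $\log n=O(\gamma^{1/a}\log\gamma)$. This proves the following theorem.

**Theorem 4.** *Fix $a\in(0,1)$. For $t$ types with valuation function $u^a$, the best guarantee of an admissible mechanism is $O((\log t)^a)$ and $\Omega((\log t/\log\log t)^a)$.*

## 6 Conclusion and Future Work

For divisible agents with $t$ concave valuation functions, the best guarantee of a deterministic, obviously strategyproof, individually rational and budget feasible mechanism is $\Theta(\log t/\log\log t)$. On our hard instances a constant is attainable if truthfulness suffices. A constant is also attainable if the agents are indivisible, or if the functions have a bounded number of linear pieces.

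Our lower bounds do not cover randomized mechanisms, which can estimate the optimum from a sample of the agents. They also rely on the tree of an OSP mechanism, and we leave open whether deterministic weakly group strategyproof mechanisms can achieve a constant. Finally, the bounds for power functions differ by a factor of order $(\log\log t)^a$.
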